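\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amssymb,mathtools,esint,booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Exact Wasserstein Asymptotics of Contact Sets]
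{Exact Wasserstein Asymptotics and Singular Free Boundaries in
Measure-Parameterized Obstacle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider semilinear obstacle problems whose data depend on a probability law.
For a one-dimensional linear subclass, Huang proved that a crossing of order $m$
gives a $W_1^{1/m}$ bound for the motion of the free boundary. We replace this
bound by an asymptotic equality, valid in every dimension and with no assumption
on the free boundary. The regions that leave and enter the contact set are each
described, up to $o(W_1^{1/m})$, by an explicit measure computed from a linearized
variational inequality. For $m=1$ the forcing need only be continuous and
nondegenerate. For $m>1$ it vanishes to order $m-1$ on a hypersurface. Singular
points are allowed, may form a set of positive surface measure, and can contribute
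to the leading term. For empirical laws we obtain the rate $N^{-1/(2m)}$ on any
type space, together with the limit distribution, which is in general not Gaussian.
\end{abstract}

\maketitle

\section{Introduction}

In a bilevel obstacle problem, a population with law $\mu$ determines a nonnegative
policy $u_\mu$ and hence a contact set $\Lambda_\mu=\{u_\mu=0\}$. Huang \cite{Huang}
showed that $u_\mu$ is Lipschitz in $\mu$ for the 1-Wasserstein distance $W_1$.
The main free-boundary theorem of that paper concerns one space dimension and an
affine reduced energy. It states that
\begin{equation}\label{eq:huang}
|b_\mu-b_\nu|\le C\,W_1(\mu,\nu)^{1/m}
\end{equation}
if all contact sets are intervals $[0,b_\mu]$ and the cumulative forcings cross zero
uniformly with order $m$. For $m=1$ it also gives the first variation of $b_\mu$
and a central limit theorem. In higher dimensions its result is conditional on a
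stable defining function for the interface. Here we determine the leading term
behind \eqref{eq:huang} in every dimension, under hypotheses on the data alone.

Earlier stability results for contact sets are of two kinds. The first kind allows
arbitrary free boundaries and gives inequalities. Caffarelli \cite{Caf81} proved a
square-root estimate in measure. Linear estimates for nondegenerate forcing follow
from the $L^1$ technique of Brezis and Strauss \cite{BS}, as shown by Rodrigues
\cite{Rod87,Rod05}; see also Blank \cite{Blank}. Blank and LeCrone \cite{BL} proved
linear upper bounds and, for ordered data, linear lower bounds, when the contact
sets contain a common ball. The second kind describes the motion precisely but
requires a regular interface. It includes the stability theorem of Schaeffer
\cite{Sch75} and the theorem of Serfaty and Serra \cite{SS}, who compute the velocity
and acceleration of the free boundary for smooth nondegenerate data when
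\emph{every} free-boundary point is regular.

We know of no earlier asymptotic formula for the symmetric difference of contact
sets under general perturbations when singular points are present. Such points
cannot be discarded. Even for smooth data they can form a Cantor set of positive
surface measure, on which infinitely many contact components accumulate
\cite{Sch77}. Obstacle problems with degenerate forcing have been studied from the
viewpoint of regularity and blow-ups \cite{Yer,SaSh,Liu}; our question is the size
of the displacement.

The solution itself is always directionally differentiable, by the theorem of Mignot
and Haraux \cite{Mignot,Haraux}; see \cite{CW,CLLOZ} for recent developments.
Along a singular hypersurface the derivative solves a thin obstacle problem, as do
the second blow-ups of Figalli and Serra \cite{FS}. The Laplacian of the derivative
gives the weak limit of a \emph{signed}, forcing-weighted difference of contact
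sets. Two difficulties remain. First, lost and gained regions could cancel in
this limit, as they nearly do when a thin slab is translated. Second, if the forcing
vanishes, the weighted mass does not determine the volume: one must know how that
mass is distributed at the microscopic scale.

We prove the following.
\begin{enumerate}[label=(\roman*)]
\item For continuous nondegenerate forcing there is no cancellation. The weighted
lost and gained regions converge separately to the two Jordan parts of one measure.
\item For a crossing of order $m>1$ along a hypersurface, the displacement at almost
every point is obtained by inverting the one-dimensional switching function at the
one-sided normal slopes of the derivative.
\item Both expansions hold uniformly as $W_1(\mu,\nu)\to0$. The crossing hypothesis
is imposed only at $\mu$.
\item Empirical contact sets have an explicit limit law on the scale $N^{-1/(2m)}$.
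For $m>1$ this scale was predicted formally, in one dimension, in \cite{Huang}.
\end{enumerate}

Section~\ref{sec:setting} states the main theorem. Section~\ref{sec:var} reduces it
to affine paths of forcings, and Section~\ref{sec:local} develops two local tools.
Sections~\ref{sec:one} and~\ref{sec:deg} treat $m=1$ and $m>1$.
Section~\ref{sec:emp} covers empirical laws. Examples, a discussion and an appendix
follow.

\section{Setting and assumptions}\label{sec:setting}

\subsection{Laws, policies and contact sets}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain. Let $V$ consist of
the $H^1(\Omega)$ functions that vanish on a fixed nonempty relatively open part
$\Gamma_D$ of $\partial\Omega$. Put $\|v\|_V=\|\nabla v\|_{L^2}$ and
$\K=\{v\in V:v\ge0\}$. A \emph{marginal} is a Carath\'eodory function $G(x,z)$,
nondecreasing in $z$, with $|G(x,z)|\le a_0(x)+C|z|$ for some $a_0\in L^2(\Omega)$.
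Its \emph{policy} is the unique $u\in\K$ such that
\begin{equation}\label{eq:VI}
\int_\Omega\nabla u\cdot\nabla(v-u)+G(x,u)(v-u)\dd x\ge0\qquad(v\in\K).
\end{equation}
Adding the inequalities for two marginals and using monotonicity gives
\begin{equation}\label{eq:energy}
\|u_1-u_2\|_V\le C\|(G_1-G_2)(\cdot,u_2)\|_{L^2}.
\end{equation}

\begin{assumption}[Dependence on the law]\label{ass:law}
For each $\nu$ in a class $\mathfrak M$ of laws with finite first moment on a Polish
metric space $\Theta$, there is a marginal $G_\nu$ with policy $u_\nu$. For some
$\ell\in L^2(\Omega)$,
\[
|G_\nu(x,z)-G_{\nu'}(x,z)|\le\ell(x)W_1(\nu,\nu')\qquad(\nu,\nu'\in\mathfrak M).
\]
\end{assumption}

This is the reduced problem of \cite{Huang}, with the coefficient of the gradient
term normalized to one. The follower enters only through $G_\nu$. Fix
$\mu\in\mathfrak M$ and write
\[
u=u_\mu,\qquad \Lambda=\{u=0\},\qquad f=G_\mu(\cdot,0),\qquad F=G_\mu(\cdot,u).
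\]
For $h\in L^2(\Omega)$, let $\Lambda^h$ be the contact set for the marginal
$G_\mu(x,z)+h(x)$. The lost and gained regions are
\[
D_h^+=\Lambda\setminus\Lambda^h,\qquad D_h^-=\Lambda^h\setminus\Lambda .
\]
Every change of law has this form, because uniqueness in \eqref{eq:VI} gives
\begin{equation}\label{eq:hnu}
\Lambda_\nu=\Lambda^{h_\nu},\qquad h_\nu:=(G_\nu-G_\mu)(\cdot,u_\nu),\qquad
|h_\nu|\le\ell\,W_1(\mu,\nu).
\end{equation}

\begin{assumption}[Crossing of order $m$]\label{ass:m}
The marginal $G_\mu$ is $C^1$ in $z$, with $0\le\partial_zG_\mu\le a_1$.
On an open set $U\subset\Omega$, one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $m=1$, and $f$ is continuous and positive.
\item $m>1$ is real, and $f(x)=a(x)\dist(x,S)^{m-1}$. Here $S$ is an embedded $C^2$
hypersurface, relatively closed in $U$, and $a$ is positive and locally H\"older
continuous.
\end{enumerate}
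\end{assumption}

In the affine class of \cite{Huang}, $f=-q_\mu$ is the derivative of the switching
function, so $m$ has the same meaning as in \eqref{eq:huang}. We assume nothing
about the free boundary $\Gamma=U\cap\partial\Lambda$ or its position relative to $S$.

For a hypersurface $\Sigma$, let $\HH_\Sigma$ denote $(d-1)$-dimensional measure on
$\Sigma$, and let $\omega$ be the volume of the unit ball in $\R^{d-1}$. When $d=1$
these are counting measure and $\omega=1$. Balls are open, and convergence of
measures is tested against compactly supported continuous functions. Superscripts
$\pm$ denote positive and negative parts, except on the letters $D,\pi,\sigma,\chi,
\vartheta$, where they label lost and gained quantities.

\subsection{The displacement measures}

Put $c=\partial_zG_\mu(\cdot,u)$ and define the critical cone
\[
\C=\Bigl\{v\in\overline{\R_+(\K-u)}^{\,V}:\ \int_\Lambda fv\dd x=0\Bigr\}.
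\]
Let $w_h$ minimize $\int_\Omega\frac12|\nabla v|^2+\frac12cv^2+hv$ over $\C$, and set
\[
\rho_h=\Delta w_h-(h+cw_h)\one_{\{u>0\}}\qquad\text{in }U.
\]
By Lemma~\ref{lem:defect} below, $\rho_h$ is a finite signed measure concentrated on
$\Gamma$. For $m=1$ define
\begin{equation}\label{eq:pi1}
\pi_h^+=f^{-1}\rho_h^+,\qquad \pi_h^-=f^{-1}\rho_h^- .
\end{equation}

For $m>1$, choose locally a unit normal $n$ on $S$. Since $\Delta w_h$ is a measure,
$w_h$ has slopes $p_+(y)$ and $p_-(y)$ in the direction $n(y)$, taken on the
positive and the negative side of $S$, at almost every $y\in S$.
Lemma~\ref{lem:slopes} defines them precisely. Define $\eta_\pm(y)$ by
\begin{equation}\label{eq:eta}
Q_y(\eta_\pm)=-p_\pm(y),\qquad Q_y(s):=\frac{a(y)}m|s|^{m-1}s .
\end{equation}
Let $S_{1/2}$ be the set of points of $S$ at which $\Lambda$ has Lebesgue density
$1/2$, and put
\begin{equation}\label{eq:pim}
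\pi_h^+=(\eta_+-\eta_-)^-\,\one_{S_{1/2}}\HH_S,\qquad
\pi_h^-=(\eta_+-\eta_-)^+\,\HH_S .
\end{equation}
These measures do not depend on the orientation. In both cases
$\pi^\pm_{th}=t^{1/m}\pi_h^\pm$ for $t>0$.

\subsection{Guide to the main results}

\begin{theorem}[Exact asymptotics of the contact set]\label{thm:main}
Under Assumptions~\ref{ass:law} and~\ref{ass:m}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For each compact $K\subset U$ there is $C_K$ such that
\[
|(\Lambda_\mu\triangle\Lambda_\nu)\cap K|\le C_KW_1(\mu,\nu)^{1/m}
\qquad(\nu\in\mathfrak M).
\]
\item If $t_k\downarrow0$ and $h_k\wto h$ weakly in $L^2(\Omega)$, then
\[
t_k^{-1/m}\one_{D^\pm_{t_kh_k}}\dd x\wto\pi_h^\pm\qquad\text{in }U.
\]
\item For every $\varphi\in C_c(U)$, as $W_1(\mu,\nu)\to0$,
\begin{align*}
\int_{\Lambda_\mu\setminus\Lambda_\nu}\varphi\dd x
&=\int\varphi\dd\pi^+_{h_\nu}+o\bigl(W_1(\mu,\nu)^{1/m}\bigr),\\
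\int_{\Lambda_\nu\setminus\Lambda_\mu}\varphi\dd x
&=\int\varphi\dd\pi^-_{h_\nu}+o\bigl(W_1(\mu,\nu)^{1/m}\bigr).
\end{align*}
If the Lipschitz constant of $G_\nu-G_\mu$ in $z$ tends to zero uniformly in $x$,
as it does for affine energies, then $h_\nu$ may be replaced by
$(G_\nu-G_\mu)(\cdot,u_\mu)$.
\end{enumerate}
\end{theorem}

Part (i) is a short consequence of the known $L^1$ technique. The new statements are
(ii) and (iii). Table~\ref{tab:map} locates the principal steps.

\begin{table}[ht]
\caption{Principal steps and their conclusions.}\label{tab:map}
\begin{tabularx}{\textwidth}{llX}
\toprule
Result & Case & Conclusion\\
\midrule
Lemma~\ref{lem:layer} & $m\ge1$ & rescaled contact sets lie in an explicit slab\\
Lemma~\ref{lem:loc} & $m\ge1$ & gained mass stays at the microscopic scale\\
Proposition~\ref{prop:one} & $m=1$ & lost and gained mass do not cancel\\
Proposition~\ref{prop:deg} & $m>1$ & exact thickness of the two regions\\
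Theorem~\ref{thm:emp} & $m\ge1$ & empirical rate and limit law\\
\bottomrule
\end{tabularx}
\end{table}

\section{The variational problem and its linearization}\label{sec:var}

\subsection{Complementarity and comparison in measure}

The next lemma is classical in substance \cite{BS,Rod87}. We include a proof because
we need mixed boundary conditions and a localized form.

\begin{lemma}\label{lem:L1}
Let $G_1,G_2$ be marginals with policies $u_i$ and contact sets $\Lambda_i$, and let
$f_i=G_i(\cdot,0)$. Then $f_i\ge0$ a.e.\ on $\Lambda_i$, and
\begin{equation}\label{eq:euler}
\int_\Omega\nabla u_i\cdot\nabla v+G_i(x,u_i)v=\int_{\Lambda_i}f_iv\qquad(v\in V).
\end{equation}
For every Lipschitz $\phi\ge0$,
\begin{equation}\label{eq:L1}
\int_{\Lambda_1\setminus\Lambda_2}f_1\phi+\int_{\Lambda_2\setminus\Lambda_1}f_2\phi
\le\int_\Omega|(G_1-G_2)(x,u_2)|\phi-\int_\Omega\nabla|u_1-u_2|\cdot\nabla\phi .
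\end{equation}
\end{lemma}

\begin{proof}
Let $\xi(v)$ be the left side of \eqref{eq:euler}. Then $\xi\ge0$ on $\K$ and
$\xi(u_i)=0$, so $\xi(\min\{v,ju_i\})=0$ for $v\in\K$ and $j>0$. Hence
\[
0\le\xi(v)=\xi((v-ju_i)^+)\le\int_{\{v>ju_i\}}\nabla u_i\cdot\nabla v
+\int_\Omega G_i(x,u_i)(v-ju_i)^+\xrightarrow[j\to\infty]{}\int_{\Lambda_i}f_iv .
\]
Thus $\xi$ is a nonnegative $L^2$ function vanishing off $\Lambda_i$. It follows that
$u_i\in H^2_\loc$ and $\Delta u_i=0$ a.e.\ on $\Lambda_i$, so $\xi=f_i$ there.

Now subtract the two equations and test with $\phi\,T((u_1-u_2)/\eps)$, where $T$ is
truncation at $\pm1$. Discard the nonnegative terms containing $T'$ and
$G_1(x,u_1)-G_1(x,u_2)$. Letting $\eps\to0$ gives \eqref{eq:L1}.
\end{proof}

For compact $K\subset U$ and measurable $Y\subset K$,
\begin{equation}\label{eq:bathtub}
|Y|\le C_K\Bigl(\int_Yf\Bigr)^{1/m}.
\end{equation}
This is clear if $m=1$. Otherwise, splitting $Y$ at distance $r$ from $S$ gives
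$|Y|\le Cr+Cr^{1-m}\int_Yf$, and we optimize in $r$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\phi=1$ in \eqref{eq:L1} and use $f\le G_\nu(\cdot,0)+\ell W_1(\mu,\nu)$.
The integral of $f$ over $(\Lambda_\mu\triangle\Lambda_\nu)\cap K$ is then at most
$2\|\ell\|_{L^1}W_1(\mu,\nu)$. Apply \eqref{eq:bathtub}.
\end{proof}

\begin{remark}
In the one-dimensional class of \cite{Huang}, with switching functions
$Q_\nu(x)=\int_x^1q_\nu$ and $b_\mu\le b_\nu$, inequality \eqref{eq:L1} reads
$|Q_\nu(b_\mu)|\le\|q_\mu-q_\nu\|_{L^1}$. Under the crossing condition used there,
this yields \eqref{eq:huang}.
\end{remark}

We use two standard local estimates for $v\ge0$; see \cite{Caf98,PSU}. The first is
Harnack's inequality, and the second follows from the maximum principle.
\begin{itemize}
\item \emph{Growth.} If $\Delta v=\tilde cv+\tilde f$ in $B_{2r}(x)$ with
$0\le\tilde c\le r^{-2}$, and $v(x)=0$, then
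$\sup_{B_r(x)}v\le C_dr^2\|\tilde f\|_{L^\infty(B_{2r}(x))}$.
\item \emph{Nondegeneracy.} If $v$ is continuous, $\Delta v\ge\kappa>0$ in
$B_r(x)\cap\{v>0\}$ and $x\in\overline{\{v>0\}}$, then
$\sup_{B_r(x)}v\ge\kappa r^2/(2d)$.
\end{itemize}
In $U$ we have $\Delta u=F\one_{\{u>0\}}$ and $0\le f\le F\le f+a_1u$. So $u$ is
subharmonic, hence locally bounded, hence in $W^{2,q}_\loc(U)$ for all $q<\infty$.
The two estimates show that $\Gamma\cap\{f>0\}$ is locally porous. Consequently
$|\Gamma|=0$.

\subsection{Freezing the nonlinearity}

The function $F$, viewed as a marginal independent of $z$, has policy $u$. For
$g\in L^2(\Omega)$, let $w[g]$ minimize $\int\frac12|\nabla v|^2+gv$ over $\C$. Put
$\rho[g]=\Delta w[g]-g\one_{\{u>0\}}$, and define $\pi^\pm[g]$ from these objects by
\eqref{eq:pi1}--\eqref{eq:pim}. The optimality conditions show that $w_h$ is the
unique solution of $w=w[h+cw]$. In particular $\pi_h^\pm=\pi^\pm[h+cw_h]$.

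A \emph{sequence with direction $g$} consists of $t_k\downarrow0$, $g_k\wto g$ in
$L^2$, and the policies $u_k$ of $F+t_kg_k$. We write
\[
\Lambda_k=\{u_k=0\},\quad D_k^+=\Lambda\setminus\Lambda_k,\quad
D_k^-=\Lambda_k\setminus\Lambda,\quad w_k=\frac{u_k-u}{t_k},\quad
\sigma_k^\pm=\frac F{t_k}\one_{D_k^\pm\cap U}\dd x .
\]

\begin{lemma}\label{lem:defect}
For a sequence with direction $g$, one has $w_k\to w[g]$ in $V$, and $w[g]=0$ a.e.\ on
$\Lambda\cap U$. The masses of $\sigma_k^\pm$ are bounded, and $|D_k^\pm\cap U|\to0$.
Any joint subsequential limits $\sigma^\pm$ are concentrated on $\Gamma$ and satisfy
\begin{equation}\label{eq:signed}
\sigma^+-\sigma^-=\rho[g].
\end{equation}
Moreover, in the situation of Theorem~\ref{thm:main}(ii), the policies of
$G_\mu+t_kh_k$ form a sequence with direction $h+cw_h$.
\end{lemma}

\begin{proof}
Let $\iota:L^2\to V$ be the compact map defined by $(\iota g,v)_V=\int gv$, and let
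$P_\K$ be the metric projection. Then $u=P_\K(-\iota F)$ and
$u_k=P_\K(-\iota F-t_k\iota g_k)$. The Mignot--Haraux theorem \cite{Mignot,Haraux}
states that $P_\K$ has directional derivative $P_\C$ at $-\iota F$, provided that
$\C\cap\R_+(\K-u)$ is dense in $\C$. This density holds: if $v_j\in\R_+(\K-u)$ and
$v_j\to v\in\C$, then $v^+-v_j^-$ lies in the intersection and tends to $v$. Since
$P_\K$ is Lipschitz and $\iota g_k\to\iota g$, we get $w_k\to w[g]$. Every $v\in\C$
has $v\ge0$ and $fv=0$ a.e.\ on $\Lambda$, so it vanishes a.e.\ on $\Lambda\cap U$.

By \eqref{eq:L1}, $\sigma_k^+(U)+\sigma_k^-(U)\le2\|g_k\|_{L^1}$. Since $F>0$ a.e.\ in
$U$, this forces $|D_k^\pm\cap U|\to0$. Passing to the limit in
\begin{equation}\label{eq:wk}
\Delta w_k=g_k\one_{\{u_k>0\}}+\sigma_k^+-\sigma_k^-\qquad\text{in }U
\end{equation}
gives \eqref{eq:signed}. On $U\cap\{u>0\}$ we have $\sigma^+=0$, and $\rho[g]=0$
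because test functions supported there belong to $\C$. In the interior of
$\Lambda\cap U$ we have $\sigma^-=\rho[g]=0$. So both limits are concentrated on
$\Gamma$.

For the last assertion, \eqref{eq:energy} bounds the quotients $w_k$ in $V$, and a
subsequence converges in $L^2$ to some $w$. The policy of $G_\mu+t_kh_k$ is also that
of $F+t_k(h_k+c_kw_k)$, where $0\le c_k\le a_1$ and $c_k\to c$ in measure. This
subsequence therefore has direction $h+cw$. Hence $w=w[h+cw]$, that is, $w=w_h$.
\end{proof}

\subsection{Reduction to bounded directions}

By Lemma~\ref{lem:defect}, Theorem~\ref{thm:main}(ii) follows once we show that
\begin{equation}\label{eq:goal}
t_k^{-1/m}\one_{D_k^\pm}\dd x\wto\pi^\pm[g]\qquad\text{in }U
\end{equation}
for every sequence with direction $g$.

\begin{lemma}\label{lem:reduce}
It suffices to prove \eqref{eq:goal} when $g_k=g\in L^\infty(\Omega)$ for all $k$.
\end{lemma}

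\begin{proof}
Take two sequences with the same $t_k$ and directions $g,g'$, and let
$Y_k=(\Lambda_k\triangle\Lambda_k')\cap U$. Then $|Y_k|\to0$, so
$\int_{Y_k}(|g_k|+|g_k'|)\to0$. Thus \eqref{eq:L1} gives
\begin{equation}\label{eq:two}
t_k^{-1}\int_{Y_k}F\phi\le\int|g_k-g_k'|\phi-\int\nabla|w_k-w_k'|\cdot\nabla\phi+o(1).
\end{equation}
If $g=g'$, every limit of $t_k^{-1}F\one_{Y_k}\dd x$ therefore has an $L^2$ density.
By Lemma~\ref{lem:defect} it is also concentrated on the null set $\Gamma$, so it
vanishes. Now \eqref{eq:bathtub} gives $|Y_k\cap K|=o(t_k^{1/m})$ for compact
$K\subset U$. We may thus assume $g_k=g$.

If $g_k=g$ and $g_k'=g'$, take $\phi=1$ in \eqref{eq:two}. With \eqref{eq:bathtub} and
\eqref{eq:signed} this gives
\[
\limsup_kt_k^{-1/m}|Y_k\cap K|\le C_K\|g-g'\|_{L^1}^{1/m},\qquad
|\rho[g]-\rho[g']|(U)\le\|g-g'\|_{L^1}.
\]
Let bounded functions $g'$ tend to $g$ in $L^2$. Then $w[g']\to w[g]$ in $V$, and the
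second estimate shows that $\pi^\pm[g']\to\pi^\pm[g]$ locally in total variation.
For $m>1$ this uses \eqref{eq:slopebound} and the H\"older continuity of $Q_y^{-1}$.
The first estimate then transfers \eqref{eq:goal} from $g'$ to $g$.
\end{proof}

\section{Local structure along an affine path}\label{sec:local}

From here through Proposition~\ref{prop:deg}, let $g_k=g\in L^\infty$, $w=w[g]$ and
$\rho=\rho[g]$. All $u_k$ are then continuous in $U$. Since the limit in
\eqref{eq:goal} is prescribed, we may pass to subsequences, and we assume
$\sigma_k^\pm\wto\sigma^\pm$.

\subsection{Sign properties}

We have $w_k>0$ on $D_k^+$ and $w_k<0$ on $D_k^-$. Kato's inequality applied to
\eqref{eq:wk} gives, in $U$,
\begin{equation}\label{eq:kato}
\Delta w_k^\pm\ge\sigma_k^\pm-\|g\|_\infty,\qquad
\Delta w^\pm\ge\sigma^\pm-\|g\|_\infty .
\end{equation}
So $w^+$ and $w^-$ are subharmonic up to a quadratic polynomial. We use their upper
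semicontinuous representatives, which are locally bounded and equal everywhere to
the limits of their averages.

The first assertion below expresses the convexity of the solution map, a known tool
in sensitivity analysis \cite{CW}.

\begin{lemma}\label{lem:sign}
One has $u_k\ge u+t_kw$ a.e. Consequently $u\le t_kw^-$ on $\Lambda_k\cap U$, and
$F=f+O(t_k)$ on $D_k^\pm$, locally uniformly in $U$. If $B_{4r}(x)\Subset U$, then
\begin{equation}\label{eq:ballmass}
\sigma_k^-(B_{2r}(x))\le Cr^{d-2}\Bigl(r^2+\sup_{B_{4r}(x)}w^-\Bigr).
\end{equation}
Finally, $w^+=0$ $\sigma^-$-a.e.\ and $w^-=0$ $\sigma^+$-a.e.
\end{lemma}

\begin{proof}
For $t_j<t_k$, the function $\bar u=u+t_jw_k$ is a convex combination of $u$ and $u_k$.
It belongs to $\K$ and satisfies $\int\nabla\bar u\cdot\nabla v+(F+t_jg)v\ge0$ for
$v\in\K$. Take $v=(u_j-\bar u)^+$ here and in \eqref{eq:euler} for $u_j$. Subtraction
gives $v=0$. Thus $w_j\le w_k$, and $j\to\infty$ gives $w\le w_k$. By averaging,
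$w_k^-\le w^-$ everywhere in $U$, which proves the two consequences. Testing
\eqref{eq:kato} with a cutoff function gives \eqref{eq:ballmass}.

By \eqref{eq:kato}, $\int v\dd\sigma_k^-\le C\|v\|_{H^1}$ for nonnegative
$v\in H^1$ with compact support in $U$. Let $v_\eps$ be a mollification of $w^+$, let
$0\le\phi\in C_c^\infty(U)$, and take $v=\phi|v_\eps-w_k^+|$. Since $w_k^+=0$ on
$D_k^-$, the limit $k\to\infty$ yields
$\int\phi v_\eps\dd\sigma^-\le C\|\phi(v_\eps-w^+)\|_{H^1}$. Fatou's lemma gives
$\int\phi w^+\dd\sigma^-=0$. The other sign is symmetric.
\end{proof}

\subsection{Comparison with a one-dimensional profile}

\begin{lemma}[Slab comparison]\label{lem:layer}
Let $e$ be a unit vector, $s=x\cdot e$, $\kappa>0$, and
$\Phi(s)=\kappa|s|^{m+1}/(m(m+1))$. Suppose that $v_k\ge0$ solves
$\Delta v_k=F_k\one_{\{v_k>0\}}$ on balls exhausting $\R^d$, with $F_k\to\Phi''(s)$ in
$L^\infty_\loc$. Suppose also that $v_k\ge\psi_k$ a.e., that $\psi_k\to\psi$ in
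$L^1_\loc$, and that $v_k(z_k)=0$ with $z_k\to z$.
\begin{enumerate}[label=(\alph*)]
\item If $\psi=\Phi(s)+ps$ on $\{s>0\}$, then $\Phi'(z\cdot e)\le-p$.
\item If $\psi=\Phi(s)+ps$ on $\{s<0\}$, then $\Phi'(z\cdot e)\ge-p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the growth estimate, a subsequence of $v_k$ converges locally uniformly to some
$v\ge\max\{\psi,0\}$ with $v(z)=0$, and $v-\Phi$ is superharmonic. Put $s_0=z\cdot e$.
In case (a), consider the strip $s_0-\eps<s<R$ with $R$ large. There $v-\Phi$ is
bounded below. It is at least $-\Phi(s_0-\eps)$ on one face and at least $pR$ on the
other. The minimum principle in a strip gives
\[
-\Phi(s_0)\ge\frac{-(R-s_0)\Phi(s_0-\eps)+\eps pR}{R-s_0+\eps}.
\]
Let $R\to\infty$, rearrange, divide by $\eps$, and let $\eps\to0$. Case (b) follows by
reflection.
\end{proof}

\subsection{Localization of the gained mass}

Mass could approach a subset of $\Gamma$ from scales much larger than the one seen
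in Lemma~\ref{lem:layer}. The next lemma rules this out. Its proof charges such mass
to the gaps of the subset, in the spirit of the sawtooth argument of Calder\'on
\cite{Cal}.

\begin{lemma}[Localization]\label{lem:loc}
Let $\lambda$ be a Radon measure on $U$, let $E\subset\Lambda\cap U$ be compact, and
let $A>0$ and $0<r_0<\frac15\dist(E,\partial U)$. Suppose that for all $x\in E$ and
$0<r\le r_0$:
\begin{enumerate}[label=(\alph*)]
\item $r^2+\sup_{B_{4r}(x)}w^-\le Ar^{2-d}\lambda(B_r(x))$;
\item if $|z-x|=r$ and $u(z)>0$, then
\[
r^{m+1}\le Au(z)\qquad\text{or}\qquad\lambda(B_r(x))\le A\lambda(B_{r/10}(z)).
\]
\end{enumerate}
Let $\mathcal N_k$ be the union of the balls $\overline B_r(x)$ with $x\in E$,
$0<r\le r_0$ and $r^{d+m-1}\le A^2t_k\lambda(B_r(x))$. Then
\[
\sigma^-(E)\le\liminf_k\sigma_k^-(\mathcal N_k).
\]
\end{lemma}

\begin{proof}
Let $E_\eps$ be the open $\eps$-neighborhood of $E$, with $\eps<r_0$. Take
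$z\in(D_k^-\cap E_\eps)\setminus\mathcal N_k$, a nearest point $x\in E$, and
$r=|z-x|>0$. The first alternative in (b) would give
\[
r^{m+1}\le Au(z)\le At_kw^-(z)\le A^2t_kr^{2-d}\lambda(B_r(x)),
\]
and hence $z\in\mathcal N_k$. So the second alternative holds. By \eqref{eq:ballmass}
and (a),
\[
\sigma_k^-(B_{r/2}(z))\le CA\lambda(B_r(x))\le CA^2\lambda(B_{r/10}(z)).
\]
The balls $B_{r/10}(z)$ lie in $E_{2\eps}\setminus E$. Choose a disjoint subfamily
whose fivefold dilates cover all such $z$. Summation gives
\[
\sigma_k^-(E_\eps)\le\sigma_k^-(\mathcal N_k)+CA^2\lambda(E_{2\eps}\setminus E).
\]
Let $k\to\infty$, using that $E_\eps$ is open, and then let $\eps\to0$.
\end{proof}

\section{Nondegenerate forcing}\label{sec:one}

Let $m=1$, and let $\lambda=\sigma^+\wedge\sigma^-$ be the mass that cancels in
\eqref{eq:signed}, so that $\sigma^\pm=\rho^\pm+\lambda$. We must show that
$\lambda=0$.

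\subsection{Flatness at points of cancellation}

Since $f$ is only continuous, the smoothness theory for free boundaries is not
available. Instead we show that cancellation itself forces flatness. Blowing up two
mutually absolutely continuous Riesz measures to a single harmonic function is an
idea from the two-phase theory of harmonic measure; see Kenig, Preiss and Toro
\cite{KPT}.

\begin{lemma}\label{lem:flat}
For $\lambda$-a.e.\ $x$ one has $r^d=o(\lambda(B_r(x)))$, and there are numbers
$\alpha_\pm\ge1$ with the following property. Every sequence $r_j\to0$ has a
subsequence and a unit vector $e$ such that, with $L_j=\lambda(B_{r_j}(x))/\omega$ and
$s=y\cdot e$,
\begin{align*}
r_j^{-2}u(x+r_jy)&\to\tfrac12f(x)s^2&&\text{locally uniformly},\\
r_j^{d-2}L_j^{-1}w(x+r_jy)&\to\alpha_+s^+-\alpha_-s^-&&\text{in }L^1_\loc,\\
L_j^{-1}\lambda(x+r_j\,\cdot)&\wto\HH_{e^\perp},\\
L_j^{-1}\rho^-(x+r_j\,\cdot)&\wto(\alpha_--\alpha_+)^+\HH_{e^\perp}.
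\end{align*}
\end{lemma}

\begin{proof}
The measure $\lambda$ is concentrated on the Lebesgue null set $\Gamma$. By
Lemma~\ref{lem:sign}, \eqref{eq:kato} and differentiation of measures,
$\lambda$-a.e.\ $x$ lies in $\Gamma$ and satisfies
\begin{equation}\label{eq:leb}
w^\pm(x)=0,\qquad r^d+|\Delta w^\pm-\alpha_\pm\lambda|(B_r(x))=o(\lambda(B_r(x)))
\end{equation}
for some $\alpha_\pm\in[1,\infty)$. Fix such a point. Jensen's formula gives
\begin{equation}\label{eq:jensen}
\fint_{\partial B_r(x)}w^\pm=(\alpha_\pm+o(1))H(r),\qquad
H(r):=\int_0^r\frac{\lambda(B_\tau(x))}{|\partial B_\tau|}\dd\tau .
\end{equation}
In particular $H$ is finite and increasing, and $r^2=o(H(r))$.

\emph{Step 1: blow-up along doubling scales.}
Suppose that $r_j\to0$ and that $H(r_j)/H(r_j/2)$ is bounded. Put
\[
W_j^\pm=\frac{w^\pm(x+r_j\,\cdot)}{\alpha_\pm H(r_j)},\qquad
\lambda_j=\frac{\lambda(x+r_j\,\cdot)}{r_j^{d-2}H(r_j)} .
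\]
The $W_j^\pm$ are nonnegative and bounded in $L^1(B_1)$, and $\Delta W_j^\pm\ge-o(1)$.
Along a subsequence they converge in $L^1_\loc(B_1)$ to functions whose product is
zero. The definition of $H$ bounds $\lambda_j$ on compact subsets of $B_1$, so
$\Delta W_j^\pm-\lambda_j\to0$ there by \eqref{eq:leb}. Hence the two limits are the
parts $P^\pm$ of one harmonic function $P$, and $\lambda_j\wto\Delta P^+$. By
\eqref{eq:jensen},
\begin{equation}\label{eq:means}
\frac{H(\tau r_j)}{H(r_j)}\to\fint_{\partial B_\tau}P^+=\fint_{\partial B_\tau}P^-
\qquad(0<\tau<1).
\end{equation}
This holds first in $L^1_\loc(0,1)$, and then pointwise by monotonicity. Thus $P(0)=0$,
and $P\not\equiv0$ by the doubling hypothesis. The strong maximum principle shows
that every zero of $P$ lies in the support of $\Delta P^+$.

By the growth estimate, a further subsequence of $r_j^{-2}u(x+r_j\,\cdot)$ converges
locally uniformly to a nonnegative solution of $\Delta v=f(x)\one_{\{v>0\}}$ in $\R^d$
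with at most quadratic growth. Every such solution is convex \cite{Caf98,PSU}. Since
$\lambda$ is concentrated on $\Lambda$, we have $\{P=0\}\subset\{v=0\}$.

The convex set $\{v=0\}$ contains the origin. If it had interior points, it would
contain a ball inside $B_1$. By nondegeneracy the rescalings of $u$ would eventually
vanish on a smaller ball. Then $W_j^\pm$, and hence $P$, would vanish there, which is
impossible. So $\{v=0\}$ lies in a hyperplane $e^\perp$, and $v$ is a quadratic
polynomial by Liouville's theorem. As $P$ changes sign, its zero set is all of
$e^\perp\cap B_1$. Therefore $v=\frac12f(x)s^2$.

Orient $e$ so that $P>0$ where $s>0$. By the boundary Harnack inequality in a
half-ball, $P$ is comparable to $P(e/2)s$ on $B_{3/4}\cap\{s>0\}$, with dimensional
constants. Thus \eqref{eq:means} gives
\begin{equation}\label{eq:improve}
\lim_jH(r_j/2)/H(r_j/4)\le C_d ,
\end{equation}
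where $C_d$ does not depend on the assumed doubling bound.

\emph{Step 2: all small scales are doubling.}
Let $C_*=\max\{2C_d,4\}$. By \eqref{eq:improve} and contradiction, for all small $r$,
\[
H(r)\le C_*H(r/2)\quad\Longrightarrow\quad H(r/2)\le C_*H(r/4).
\]
The premise holds for some arbitrarily small $r$, since otherwise $H(r)=O(r^2)$.
Iteration and monotonicity give $H(r)\le C_*^2H(r/2)$ for all small $r$.

Step 1 now applies to every sequence $r_j\to0$, and the convergence holds on all of
$\R^d$. The limit $P$ is positive and harmonic in a half-space and vanishes on its
boundary, so $P=\kappa s$ with $\kappa>0$. Hence $\lambda_j\wto\kappa\HH_{e^\perp}$ and
$L_j\sim\kappa r_j^{d-2}H(r_j)$. This proves the first three limits. The fourth follows
from \eqref{eq:leb}, because $\rho-\Delta w^++\Delta w^-$ is a bounded function.
\end{proof}

\subsection{Absence of cancellation}

\begin{proposition}\label{prop:one}
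If $m=1$, then $\sigma^\pm=\rho^\pm$, and \eqref{eq:goal} holds.
\end{proposition}

\begin{proof}
Suppose that $\lambda\ne0$.

\emph{Step 1: the microscopic scale.}
At each point given by Lemma~\ref{lem:flat}, conditions (a) and (b) of
Lemma~\ref{lem:loc} hold for some $A$ and $r_0$. It suffices to check this along the
subsequences of Lemma~\ref{lem:flat}. Condition (a) follows from the $L^1_\loc$
convergence and the sub-mean-value inequality. In (b), the first alternative holds
when $|(z-x)\cdot e|\ge r/20$, and the second holds otherwise.

We can therefore fix $A$, $r_0$ and a compact set $E_0$ of such points, with
$\lambda(E_0)>0$, on which (a) and (b) hold and $\alpha_-\le A$. For $x\in E_0$ let
\[
r_k(x)=\sup\{r\le r_0:\ r^d\le A^2t_k\lambda(B_r(x))\}.
\]
This number is positive, and it tends to zero uniformly because $\lambda(U)<\infty$.
The function $r\mapsto\lambda(B_r(x))$ is nondecreasing and left-continuous. Hence,
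for large $k$,
\begin{equation}\label{eq:scale}
r_k(x)^d=A^2t_k\lambda(B_{r_k(x)}(x)).
\end{equation}

\emph{Step 2: a sharp bound at that scale.}
Fix $M\ge2$, put $R=Mr_k(x)$, and define
\[
\eps_k(x)=\frac1{\lambda(B_R(x))}\sup_\phi\int\phi\dd(\sigma_k^--\rho^-).
\]
The supremum is over $0\le\phi\le1$ supported in $\overline B_{6R}(x)$ with Lipschitz
constant at most $2/R$. We claim that
\begin{equation}\label{eq:claim}
\limsup_k\eps_k(x)\le C_1/M\qquad(x\in E_0),
\end{equation}
with $C_1$ independent of $x$ and $M$.

Rescale by $r_k=r_k(x)$. From any subsequence, extract a further one as in
Lemma~\ref{lem:flat}. By \eqref{eq:scale}, $t_kL_k/r_k^d$ equals the constant
$b=1/(A^2\omega)$. By Lemma~\ref{lem:sign}, the functions $r_k^{-2}u_k(x+r_k\,\cdot)$
dominate functions that converge in $L^1_\loc$ to
\[
\tfrac12f(x)s^2+b(\alpha_+s^+-\alpha_-s^-).
\]
Lemma~\ref{lem:layer} places every limit point of the rescaled sets $\Lambda_k$ in the
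possibly empty slab
\[
\Pi=\{-b\alpha_-\le f(x)s\le-b\alpha_+\}.
\]
The measure $L_k^{-1}\sigma_k^-(x+r_k\,\cdot)$ lives on those sets and has density at
most $f(x)/b+o(1)$. Its limits are thus bounded by $b^{-1}f(x)\one_\Pi\dd y$. The
projection of this last measure onto $e^\perp$ is
$(\alpha_--\alpha_+)^+\HH_{e^\perp}$, which is exactly the limit of the rescaled
$\rho^-$.

The rescaled test functions form a compact family, with supports in
$\overline B_{6M}$ and Lipschitz constants at most $2/M$. The projection moves points
of $\Pi$ by at most $b\alpha_-/f(x)$. Since $\lambda(B_R(x))/L_k\to\omega M^{d-1}$, we
obtain
\[
\limsup_k\eps_k(x)\le\alpha_-\cdot\frac2M\cdot\frac{b\alpha_-}{f(x)}\cdot6^{d-1}.
\]
This proves \eqref{eq:claim}.

\emph{Step 3: summation.}
By Egorov's theorem there is a compact $E\subset E_0$ with
$\lambda(E)\ge\lambda(E_0)/2$ on which $\eps_k\le2C_1/M$ for all large $k$. From the
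balls $B_{Mr_k(x)}(x)$, $x\in E$, select disjoint balls $B_{R_i}(x_i)$ whose fivefold
dilates cover their union. Number them so that $R_1\ge R_2\ge\cdots$. Put
\[
\zeta_i=\min\{1,(6-|\cdot-x_i|/R_i)^+\},\qquad
\phi_i=\bigl(\zeta_i-\max_{j<i}\zeta_j\bigr)^+,\qquad \phi_1=\zeta_1 .
\]
By the ordering of the radii, $\phi_i$ is admissible in the definition of
$\eps_k(x_i)$. The sum $\sum_i\phi_i=\sup_i\zeta_i$ is at most one. It equals one on the
set $\mathcal N_k$ associated with $E$, and it vanishes outside a neighborhood that
shrinks to $E$ as $k\to\infty$. Lemma~\ref{lem:loc} and disjointness give
\[
\sigma^-(E)\le\liminf_k\sigma_k^-(\mathcal N_k)\le\rho^-(E)+2C_1\lambda(U)/M .
\]
Since $\sigma^-=\rho^-+\lambda$, this says that $\lambda(E_0)\le4C_1\lambda(U)/M$, which
is false for large $M$.

Thus $\lambda=0$. Finally, \eqref{eq:goal} follows on dividing by $f$, because
$F=f+O(t_k)$ on $D_k^\pm$.
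\end{proof}

\section{Algebraically degenerate crossings}\label{sec:deg}

Let $m>1$. We work near a fixed point of $S$, where a normal $n$ has been chosen.
Almost everywhere on $S$ refers to $\HH_S$. For $y\in S$ write $s=x\cdot n(y)$ and
$\Phi_y(s)=a(y)|s|^{m+1}/(m(m+1))$, so that $\Phi_y'=Q_y$.

\subsection{The unperturbed profile}

The next proof uses the monotonicity formula of Weiss \cite{Weiss}, in the form adapted
to degenerate forcing as in \cite{Yer,SaSh}.

\begin{lemma}\label{lem:profile}
For a.e.\ $y\in S\cap\Lambda$, the functions $r^{-m-1}u(y+r\,\cdot)$ converge locally
uniformly as $r\to0$. On each of the half-spaces $\{s>0\}$ and $\{s<0\}$, the limit is
either $\Phi_y(s)$ or $0$.
\end{lemma}

\begin{proof}
Denote these functions by $v_r$. By the growth estimate they are locally bounded in
$C^{1,1/2}$. On $B_1\cap\{v_r>0\}$ we have $\Delta v_r=\Phi_y''(s)+O(r^\tau)$ for some
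$\tau>0$. Put $\dot v_r=r\partial_rv_r=x\cdot\nabla v_r-(m+1)v_r$, which vanishes on
$\{v_r=0\}$. The bounded quantity
\[
\mathcal W(r)=\int_{B_1}\bigl(|\nabla v_r|^2+2\Phi_y''(s)v_r\bigr)
-(m+1)\int_{\partial B_1}v_r^2
\]
satisfies
\[
r\mathcal W'(r)=2\int_{\partial B_1}\dot v_r^2+2\int_{B_1}(\Phi_y''-\Delta v_r)\dot v_r
=2\int_{\partial B_1}\dot v_r^2+O(r^\tau).
\]
Integration shows that, for every $y\in S\cap\Lambda$,
\[
I(y,r):=\int_{B_r(y)}\frac{|(x-y)\cdot\nabla u-(m+1)u|^2}{|x-y|^{d+2m+2}}\dd x\to0
\qquad(r\to0).
\]
By Egorov's theorem, a.e.\ $y\in S\cap\Lambda$ is a density point, relative to $S$, of
a set $E$ on which this convergence is uniform.

Let $v=\lim v_{r_j}$ at such a point, and let $z\perp n(y)$. There are $y_j\in E$ with
$(y_j-y)/r_j\to z$. Since $I(y_j,Rr_j)\to0$ for each $R$, we get
$(x-z)\cdot\nabla v=(m+1)v$. As $z$ is arbitrary, $v$ depends only on $s$ and is
homogeneous of degree $m+1$. The equation on $\{v>0\}$ leaves the four stated
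possibilities. The set of limit points of the continuous precompact curve
$r\mapsto v_r$ is connected, so the limit is unique.
\end{proof}

Call a side \emph{free} at $y$ if the limit there is $\Phi_y$, and \emph{in contact}
otherwise. A compact subset of a free side is eventually disjoint from the rescaled
contact set. By nondegeneracy, a compact subset of a side in contact is eventually
contained in it. In particular, $y\in S_{1/2}$ exactly when one side is free and the
other is in contact.

\subsection{The thickness of the displaced layer}

\begin{proposition}\label{prop:deg}
If $m>1$, then \eqref{eq:goal} holds.
\end{proposition}

\begin{proof}
\emph{Step 1: normal coordinates.}
Let $\delta_k=t_k^{1/m}$ and
\[
\chi_k^\pm(y,s)=\one_{D_k^\pm}(y+\delta_ks\,n(y)).
\]
Along a subsequence, $\chi_k^\pm$ converges locally weakly-$*$ on $S\times\R$ to some
$\chi^\pm$ with values in $[0,1]$. The masses of $\sigma_k^\pm$ are bounded, so for
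compact $K\subset U$,
\[
\delta_k^{-1}|D_k^\pm\cap K\cap\{\dist(\cdot,S)>M\delta_k\}|\le C_KM^{1-m}.
\]
In the remaining layer, $\dd x=(1+o(1))\delta_k\dd s\dd\HH_S$. Therefore
\begin{equation}\label{eq:vol}
\delta_k^{-1}\one_{D_k^\pm}\dd x\wto\Bigl(\int_\R\chi^\pm\dd s\Bigr)\HH_S .
\end{equation}
By Lemma~\ref{lem:sign}, in the layer $|s|\le M$ we also have
\begin{equation}\label{eq:layermass}
\dd\sigma_k^\pm=(Q_y'(s)+o(1))\chi_k^\pm\dd s\dd\HH_S .
\end{equation}
Let $\vartheta^\pm$ be the density of the part of $\sigma^\pm$ that is absolutely
continuous with respect to $\HH_S$. Then \eqref{eq:layermass} and \eqref{eq:signed}
give, a.e.\ on $S$,
\begin{equation}\label{eq:dens}
\int_\R Q_y'\chi^\pm\dd s\le\vartheta^\pm,\qquad\vartheta^+-\vartheta^-=p_+-p_- .
\end{equation}

Let $\bar\chi_k^\pm(y,s)$ be the average of $\chi_k^\pm(\cdot,s)$ over
$S\cap B_{\delta_k}(y)$. By Fubini's theorem these averages have the same weak-$*$
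limits $\chi^\pm$. They can be estimated by blowing up at the fixed point $y$.

\emph{Step 2: points that do not contribute.}
Suppose that $u(y)>0$ or $w^+(y)>0$. Then $\Lambda$ has density zero at $y$. In the
second case this holds because $w^+$ is upper semicontinuous, equals the limit of its
averages, and vanishes a.e.\ on $\Lambda\cap U$. Thus $y\notin S_{1/2}$, and
$\int_{-M}^M\bar\chi_k^+(y,s)\dd s\to0$ for every $M$. So $\chi^+=0$ at almost all such
points. By Lemmas~\ref{lem:defect} and~\ref{lem:sign}, $\vartheta^-=0$ at almost all of
them as well. Then \eqref{eq:dens} gives $\chi^-=0$ and $\eta_+\le\eta_-$. This agrees
with \eqref{eq:pim}.

\emph{Step 3: one-sided bounds at the other points.}
The functions $w_k^-$ vanish on $\Lambda\cap U$, and their traces on $S$ converge to
that of $w^-$. Hence $w^-=0$ a.e.\ on $S\cap\Lambda$. Almost every remaining point
therefore lies in the set $E_*$ of those $y\in S\cap\Lambda$ at which
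$w^+(y)=w^-(y)=0$, Lemma~\ref{lem:profile} applies, and the blow-up statement of
Lemma~\ref{lem:slopes} applies to both $w^+$ and $w^-$. For $y\in E_*$,
\begin{equation}\label{eq:wblow}
r^{-1}w(y+r\,\cdot)\to p_+s^+-p_-s^-\ \text{ in }L^1_\loc,\qquad
\sup_{B_r(y)}w^-=O(r).
\end{equation}
On a side in contact, the corresponding slope is zero, because $w=0$ a.e.\ on
$\Lambda\cap U$.

Let $J=J(y)$ be the closed set of $s\in\R$ defined by the constraints
\[
s\le\eta_+\ \text{ if the positive side is free},\qquad
s\ge\eta_-\ \text{ if the negative side is free}.
\]
Define $J_0$ in the same way, with $0$ in place of $\eta_\pm$. Since $t_k=\delta_k^m$,
Lemma~\ref{lem:sign} gives
\[
\delta_k^{-m-1}u_k(y+\delta_k\,\cdot)\ge
\delta_k^{-m-1}u(y+\delta_k\,\cdot)+\delta_k^{-1}w(y+\delta_k\,\cdot).
\]
By Lemma~\ref{lem:layer}, every limit point of the rescaled sets $\Lambda_k$ has normal
coordinate in $J$.

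Fix $s\ne0$ and consider the points $y'+\delta_ksn(y')$ with
$y'\in S\cap B_{\delta_k}(y)$. For large $k$, none of them is in $\Lambda_k$ if
$s\notin J$. All are in $\Lambda$ if $s\in J_0$, and none is in $\Lambda$ if
$s\notin J_0$. Passing to the limit in $\bar\chi_k^\pm$, we obtain
\begin{equation}\label{eq:sandwich}
\one_{J_0\setminus J}\le\chi^+\le\one_{J_0},\qquad\chi^-\le\one_{J\setminus J_0}
\qquad\text{a.e.\ on }E_*\times\R .
\end{equation}

\emph{Step 4: the lost region.}
If both sides are free, then $J_0=\{0\}$ and $\chi^+=0$. Otherwise, \eqref{eq:eta} and
the vanishing of the slope on a side in contact give
\[
\int_{J_0\setminus J}Q_y'\dd s=(p_+)^++(p_-)^- .
\]
The blow-up of $w^+$ is the positive part of the limit in \eqref{eq:wblow}. By
Lemma~\ref{lem:slopes}, the right side above is thus the density of $\Delta w^+$ with
respect to $\HH_S$. It dominates $\vartheta^+$ by \eqref{eq:kato}. Since $Q_y'>0$ a.e.,
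comparison of \eqref{eq:dens} and \eqref{eq:sandwich} forces
$\chi^+=\one_{J_0\setminus J}$.

\emph{Step 5: the gained region.}
In all four configurations,
\begin{equation}\label{eq:gain}
\int_{J\setminus J_0}Q_y'\dd s=(p_--p_+)^+\le\vartheta^- .
\end{equation}
Each $y\in E_*$ satisfies the conditions of Lemma~\ref{lem:loc} with $\lambda=\HH_S$,
for some $A$ and $r_0$. Indeed, (a) follows from \eqref{eq:wblow}. In (b), if $r$ is
small, $|(z-y)\cdot n(y)|\ge r/20$ and $u(z)>0$, then $z$ is on a free side, and the
first alternative holds. If $|(z-y)\cdot n(y)|<r/20$, the second holds because $S$ is
$C^2$.

Up to a null set, $E_*$ is therefore a countable union of compact sets $E$ to which
Lemma~\ref{lem:loc} applies. For each of them, $\mathcal N_k$ lies within distance
$M\delta_k$ of $E$, for a fixed $M$. Using \eqref{eq:gain}, that lemma and
\eqref{eq:layermass}, we get
\[
\int_E\int_{J\setminus J_0}Q_y'\dd s\dd\HH_S\le\sigma^-(E)
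\le\liminf_k\sigma_k^-(\mathcal N_k)\le\int_E\int_\R Q_y'\chi^-\dd s\dd\HH_S .
\]
With \eqref{eq:sandwich}, this forces $\chi^-=\one_{J\setminus J_0}$.

Finally, $|J\setminus J_0|=(\eta_+-\eta_-)^+$ and
$|J_0\setminus J|=(\eta_+-\eta_-)^-\one_{S_{1/2}}$ on $E_*$. Substitution in
\eqref{eq:vol} completes the proof.
\end{proof}

\subsection{Completion of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Part (ii) follows from Lemmas~\ref{lem:defect} and~\ref{lem:reduce} and
Propositions~\ref{prop:one} and~\ref{prop:deg}.

Next, $h\mapsto\int\varphi\dd\pi_h^\pm$ is weakly sequentially continuous on $L^2$.
Indeed, let $h_k\wto h$. Applying (ii) to each fixed $h_k$, choose $\tau_k\downarrow0$
such that $\tau_k^{-1/m}\int_{D^\pm_{\tau_kh_k}}\varphi$ is within $1/k$ of
$\int\varphi\dd\pi^\pm_{h_k}$. Then apply (ii) to $(\tau_k,h_k)$.

Now let $t_k=W_1(\mu,\nu_k)\downarrow0$. By \eqref{eq:hnu}, every subsequence has a
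further one along which $h_{\nu_k}/t_k$ converges weakly, say to $h$. After division by
$t_k^{1/m}$, the left side and the main term in (iii) both tend to
$\int\varphi\dd\pi_h^\pm$. This proves the expansions. Under the additional Lipschitz
hypothesis, \eqref{eq:energy} shows that replacing $u_{\nu_k}$ by $u_\mu$ changes
$h_{\nu_k}$ by $o(t_k)$ in $L^2$. The weak limit $h$ is then unchanged.
\end{proof}

\section{Empirical measures and limit laws}\label{sec:emp}

Suppose now that $G_\nu(x,z)=\int_\Theta\mathcal G(x,\theta,z)\,\nu(\mathrm d\theta)$,
where $\mathcal G$ is measurable and $C^1$ in $z$, and
\[
0\le\partial_z\mathcal G\le a_1,\qquad
\int_\Theta\|\mathcal G(\cdot,\theta,0)\|_{L^2}^2\,\mu(\mathrm d\theta)<\infty .
\]
Let $\mu_N$ be the empirical law of $N$ independent samples from $\mu$. Let $Z$ be the
centered Gaussian element of $L^2(\Omega)$ with the covariance of
$\mathcal G(\cdot,\theta,u(\cdot))$ under $\mu$. We do not need
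Assumption~\ref{ass:law} here, since it was not used for Theorem~\ref{thm:main}(ii).

\begin{theorem}[Empirical contact sets]\label{thm:emp}
Under Assumption~\ref{ass:m}, for compact $K\subset U$,
\[
\mathbb E\,|(\Lambda_{\mu_N}\triangle\Lambda_\mu)\cap K|\le C_KN^{-1/(2m)}.
\]
For $\varphi_1,\varphi_2\in C_c(U)$,
\[
N^{1/(2m)}\Bigl(\int_{\Lambda_\mu\setminus\Lambda_{\mu_N}}\varphi_1,\
\int_{\Lambda_{\mu_N}\setminus\Lambda_\mu}\varphi_2\Bigr)
\xrightarrow{\ d\ }
\Bigl(\int\varphi_1\dd\pi_Z^+,\ \int\varphi_2\dd\pi_Z^-\Bigr).
\]
\end{theorem}

\begin{proof}
Put $Z_N=\sqrt N(G_{\mu_N}-G_\mu)$. By \eqref{eq:L1}, the integral of $f$ over
$(\Lambda_{\mu_N}\triangle\Lambda_\mu)\cap K$ is at most
\[
N^{-1/2}\bigl(\|Z_N(\cdot,u)\|_{L^1}+\|Z_N(\cdot,0)\|_{L^1}\bigr).
\]
Both norms have bounded second moments. The rate follows from \eqref{eq:bathtub} and
Jensen's inequality.

The central limit theorem in Hilbert space gives $Z_N(\cdot,u)\to Z$ in law. Let
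$e_N=u_{\mu_N}-u$, and fix $q>2$ with $V\subset L^q$. By \eqref{eq:energy},
$\|e_N\|_{L^q}=O_{\mathbb P}(N^{-1/2})$. We have $|\partial_zZ_N|\le a_1\sqrt N$ and
$\mathbb E|\partial_zZ_N(x,z)|^2\le a_1^2$. Splitting $\Omega$ according to whether
$|e_N|\le\eps$, we obtain
\[
\|Z_N(\cdot,u_{\mu_N})-Z_N(\cdot,u)\|_{L^2}^2
\le\eps\int_\Omega\int_{-\eps}^\eps|\partial_zZ_N(x,u+z)|^2\dd z\dd x
+a_1^2N\eps^{2-q}\|e_N\|_{L^q}^q .
\]
The first term has mean at most $2a_1^2|\Omega|\eps^2$, and the second tends to zero in
probability. Hence $\sqrt Nh_{\mu_N}=Z_N(\cdot,u_{\mu_N})\to Z$ in law. Skorokhod's
representation theorem and Theorem~\ref{thm:main}(ii), with $t_N=N^{-1/2}$, give the
limit.
\end{proof}

For comparison, the Wasserstein route in \cite{Huang} gives the expectation bound
$N^{-1/(km)}$ for types in $\R^k$, $k\ge3$.

In the one-dimensional affine class, with $\Lambda_\mu=[0,b]$, the direction $Z$ has
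$p_-=0$ and $p_+=-X$, where $X=\int_b^1Z$ is normal. So $N^{1/(2m)}$ times the signed
change in contact length near $b$ converges in law to
\[
\sgn(X)\bigl(m|X|/a(b)\bigr)^{1/m},
\]
where $a=f$ if $m=1$. For $m=1$ this is the Gaussian limit found in \cite{Huang}. For
$m>1$ it identifies the non-Gaussian limit anticipated there.

\section{Analytic illustrations}

\begin{example}[The cubic crossing]
The cubic family of \cite{Huang} has $f(x)=(x-b_0)^2\bigl(3(1-x)-(x-b_0)\bigr)$,
contact set $[0,b_0]$, and perturbations $f+t$. Here $m=3$, $a(b_0)=3(1-b_0)$, $p_-=0$
and $p_+=-(1-b_0)$. Thus $\eta_+=1$ and $\eta_-=0$. Theorem~\ref{thm:main} gives the
displacement $(1+o(1))t^{1/3}$, in agreement with the exact value $t^{1/3}$.
\end{example}

\begin{example}[An entirely singular free boundary]\label{ex:sing}
Let $\Omega=(0,1)^d$, let $\Gamma_D$ be the face $\{x_1=0\}$, and let $m\ge1$. Choose
$v\in C^2([0,1])$ with $v(0)=v'(1)=0$, equal to $|x_1-\frac12|^{m+1}/(m(m+1))$ near
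$\frac12$, and positive elsewhere on $(0,1]$. Take
$\mathcal G(x,\theta,z)=v''(x_1)+\theta$ on $\Theta=[-1,1]$, and let $\mu$ have mean zero.
Then $u=v(x_1)$ and $\Lambda=S=\{x_1=\frac12\}$.

If $\nu$ has mean $-t<0$, then $u_\nu=v+t(x_1-x_1^2/2)$, and the contact set is empty.
In the opposite direction $h=1$,
\[
w_h=\tfrac12x_1(x_1-\tfrac12)\quad(x_1\le\tfrac12),\qquad
w_h=\tfrac12(x_1-\tfrac12)(x_1-\tfrac32)\quad(x_1\ge\tfrac12).
\]
So $p_-=\frac14$ and $p_+=-\frac12$, and
\[
\pi_h^+=0,\qquad\pi_h^-=\bigl[(m/2)^{1/m}+(m/4)^{1/m}\bigr]\HH_S .
\]
Taking $\mu=\delta_0$ and $\nu=\delta_t$ shows that the exponent $1/m$ is attained in
every dimension, here by singular points alone. If $\mu$ has positive variance, the
limit measure $\pi_Z^-$ vanishes with probability exactly $1/2$. The limit in
Theorem~\ref{thm:emp} can thus be non-Gaussian even when $m=1$.
\end{example}

\section{Discussion and outlook}

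The linearized policy determines the lost and the gained region separately, whatever
the geometry of the free boundary. The results are stated in measure because, by
Example~\ref{ex:sing}, no Hausdorff estimate can hold under our hypotheses: the
contact set may disappear under an arbitrarily small change of law. At smooth
nondegenerate interfaces, \cite{SS} gives finer information, including second-order
terms.

The conclusions are interior to $U$. For $m>1$ the expansion uses the exact order of
vanishing of $f$ at the reference law, whereas the inequality \eqref{eq:huang} needs
only a lower bound on the switching functions. We have not treated free boundaries at
$\partial\Omega$, or forcings whose zero set is not a hypersurface, where other
exponents may occur.

\appendix
\section{Normal slopes of functions with measure Laplacian}

The following is a form of the classical jump relations for potentials.

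\begin{lemma}\label{lem:slopes}
Let $v\in H^1(U)$, and suppose that $\Delta v$ is a Radon measure. For a.e.\ $y\in S$
the limits
\[
j(y)=\lim_{r\to0}\frac{\Delta v(B_r(y))}{\omega r^{d-1}},\qquad
\bar p(y)=\lim_{r\to0}\fint_{B_r(y)}\nabla v\cdot n(y)
\]
exist. The slopes $p_\pm:=\bar p\pm j/2$ are linear in $v$, and for compact $K\subset S$,
\begin{equation}\label{eq:slopebound}
\int_K|p_\pm|\dd\HH_S\le C_K\bigl(\|v\|_{H^1(U)}+|\Delta v|(U)\bigr).
\end{equation}
Suppose also that $v\ge0$ and $\Delta v\ge-C$, and use the upper semicontinuous
representative. Then for a.e.\ $y\in S$ with $v(y)=0$ one has $\sup_{B_r(y)}v=O(r)$ and
\[
r^{-1}v(y+rx)\to p_+s^+-p_-s^-\quad\text{in }L^1_\loc,\qquad s=x\cdot n(y).
\]
\end{lemma}

\begin{proof}
By differentiation of measures, $j$ is the density of $\Delta v$ with respect to
$\HH_S$, and for a.e.\ $y$,
\begin{equation}\label{eq:jump}
|\Delta v-j(y)\HH_S|(B_r(y))=o(r^{d-1}).
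\end{equation}
Integration by parts, after mollification, gives
\[
\frac{\mathrm d}{\mathrm dr}\fint_{B_r(y)}\nabla v\cdot n(y)
=\frac1{r|B_r|}\int_{B_r(y)}(x-y)\cdot n(y)\dd\Delta v(x).
\]
The integral of the absolute value over $0<r<r_0$ is at most
\[
C\int_{0<|x-y|<r_0}\frac{|(x-y)\cdot n(y)|}{|x-y|^d}\dd|\Delta v|(x).
\]
For $y\in K$ and small $r_0$ we have $|(x-y)\cdot n(y)|\le\dist(x,S)+C|x-y|^2$ and
$|x-y|\ge\dist(x,S)$. Hence the integral of the kernel over $y\in K$ is bounded
uniformly in $x$. Fubini's theorem gives the existence of $\bar p$ and
\eqref{eq:slopebound}.

Under the additional hypotheses, Jensen's formula and \eqref{eq:jump} give
$\fint_{\partial B_r(y)}v=O(r)$. The sub-mean-value inequality then gives
$\sup_{B_r(y)}v=O(r)$. By Caccioppoli's inequality, the rescalings are bounded in
$H^1_\loc$. Any limit $v_0$ satisfies $0\le v_0\le C|x|$ and
$\Delta v_0=j(y)\HH_{\{s=0\}}$. By Liouville's theorem, $v_0-j(y)|s|/2$ is linear. It is
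nonnegative on $\{s=0\}$, so it is a multiple of $s$. The coefficient is
$\fint_{B_1}\nabla v_0\cdot n(y)=\bar p(y)$, which identifies the limit.
\end{proof}

\end{document}
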